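# Dynamically Robust Motifs of Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curto, Langdon and Morrison found two infinite families of directed graphs, DAG1 and DAG2, on which every competitive threshold-linear network with uniform positive drive has a single fixed point, which is stable. Lienkaemper conjectured that this fixed point always attracts every trajectory. We determine exactly which graphs in these families satisfy the conjecture. There are two obstructions. If neither is present, all trajectories converge, for all weights. If either is present, a nonempty open set of weights has a stable limit cycle. In particular, the conjecture fails for the transitive tournament on four neurons. We then classify, among all directed graphs with no bidirectional 3-clique, those which force a globally attracting fixed point.

## 1 Introduction

When does the architecture of a neural circuit guarantee that its activity settles down, whatever the strengths of its synapses? We study this question for competitive threshold-linear networks (TLNs),

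$$\dot x_i=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad x\in\mathbb R^n_{\ge0},\quad \theta>0. \tag{1}$$

Rescaling $x$, we take $\theta=1$. The architecture is a loopless directed graph $G$ on $[n]$, whose edges mark weak inhibition. Let $\mathcal W(G)$ be the set of matrices with zero diagonal such that, for $i\ne j$,

$$-1<W_{ij}<0\ \text{ if } j\to i,\qquad W_{ij}<-1\ \text{ if } j\not\to i .$$

**Definition 1.1.** A graph $G$ is *dynamically robust* if for every $W\in\mathcal W(G)$ the network (1) has a fixed point which attracts all trajectories.

A *source* receives no edges, a *sink* sends none, and a *target* receives an edge from every other vertex. An edge is *one-way* if its reverse is absent. A *clique* has all edges in both directions.

**Definition 1.2** ([2]). Suppose $[n]=D\sqcup Q$, where $G|_D$ is nonempty and acyclic, no edge goes from $Q$ to $D$, and $Q$ contains a target $u$. Then $G$ is in *DAG1* if $Q=\{u\}$, and in *DAG2* if $Q=\{u,w\}$ is a 2-clique. We write $S\subseteq D$ for the set of sources and $B=D\setminus S$.

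### 1.1 Past results

Symmetric competitive TLNs converge to fixed points [3], while nonsymmetric ones can oscillate [1, 6]. Curto, Langdon and Morrison [2] classified the *robust motifs*, the graphs which determine the fixed point supports of (1). These are the members of DAG1 and DAG2, the singleton, the 2-clique, the independent set of size two, and the 3-cycle. On DAG1 and DAG2 the fixed point is unique and stable, and they expected all activity to converge to it.

Lienkaemper stated this as a conjecture [4, Conjecture 10.3]: every member of DAG1 or DAG2 is dynamically robust. Chapter 10 of [4] proves it for *shallow DAG1*, where all edges inside $D$ leave one source. That chapter also gives convergence on acyclic graphs for the two-valued weights of combinatorial TLNs, and on DAG1 for weights close to these.

Recently, Sabău [7] gave a computer-assisted example of a limit cycle coexisting with a unique stable fixed point. That network has excitation, self-connections and nonuniform drive, so it lies outside the model considered here. Note also that $G$ is not the graph of nonzero weights, for which acyclicity does force convergence [8]. Every network with $W\in\mathcal W(G)$ is fully recurrent.

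### 1.2 Main results

Call a member of DAG1 or DAG2 *obstructed* if at least one of the following holds.

* **(O1)** $G|_D$ contains a directed path with two edges.
* **(O2)** $G$ is in DAG2, and there are distinct vertices $a\in B$ and $c\in D$ with $c\not\to w$.

**Theorem 1.** *Let $G$ be a member of DAG1 or DAG2.*

1. *If $G$ is unobstructed, then $G$ is dynamically robust.*
2. *If $G$ is obstructed, then (1) has an asymptotically stable limit cycle for a nonempty open set of $W\in\mathcal W(G)$.*

Obstruction (O1) comes from a rule which applies to arbitrary graphs.

**Theorem 2.** *Suppose a graph $G$ has a one-way edge from a non-source to a non-target. Then (1) has an asymptotically stable limit cycle for a nonempty open set of $W\in\mathcal W(G)$.*

Together these give a classification which does not assume that $G$ is a robust motif.

**Theorem 3.** *A graph with no 3-clique is dynamically robust if and only if it is the singleton, the 2-clique, or an unobstructed member of DAG1 or DAG2. In particular, a graph with no bidirectional edges is dynamically robust if and only if it has a target and contains no directed path with three edges.*

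**Example 1.3.** Let $G$ be the transitive tournament on $[4]$, with $i\to j$ exactly when $i<j$. The proof of Theorem 2 shows that, for each sufficiently large $K$, every invertible $W\in\mathcal W(G)$ close enough to

$$-\begin{pmatrix}0&1&1&1\\ \tfrac12&0&7&1\\ 1&0&0&K\\ 1&1&1&0\end{pmatrix}$$

has a stable limit cycle. No member of DAG1 or DAG2 on fewer than four vertices is obstructed, so this is a smallest counterexample to the conjecture.

Section 2 introduces the coordinates used throughout. Section 3 proves convergence, and Section 4 constructs the limit cycles. Section 5 proves Theorem 3, and Section 6 lists open questions.

## 2 Input coordinates

We follow the inputs $v=Wx+\mathbf 1$ instead of the firing rates. This standard change of variables [5] gives

$$\dot v=-v+W[v]_++\mathbf 1. \tag{2}$$

Put $r=[v]_+$. Since $\dot x=-x+r$, convergence of $v$ implies convergence of $x$. Trajectories of (1) are bounded, because $0\le r_i\le 1$.

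Let $P_{ij}=W_{ij}+1$ for $i\ne j$, and $P_{ii}=0$. Thus $0<P_{ij}<1$ on edges $j\to i$, and $P_{ij}<0$ on non-edges. Define

$$H=1-\sum_j r_j,\qquad F_i=H+\sum_jP_{ij}r_j=1-r_i+\sum_jW_{ij}r_j .$$

Each $F_i$ is a decreasing function of every $r_j$, and (2) becomes

$$\dot v_i=[-v_i]_++F_i. \tag{3}$$

The functions we differentiate in Section 3 are locally Lipschitz in time, and statements about their derivatives hold almost everywhere. In this sense $\dot r_i=F_i$ when $r_i>0$, and $\dot r_i=0$ otherwise. Likewise, a maximum or minimum of finitely many functions has the derivative of any function attaining it.

## 3 Local Lyapunov functions and convergence

In this section $G$ is an unobstructed member of DAG1 or DAG2, and $W\in\mathcal W(G)$.

We first outline the argument. As in the proof for shallow DAG1 in [4], we track the lead of the target over the sources. In input coordinates, this lead can shrink only when every source is silent and $H<0$. We call such a state an overshoot. We then show, in three cases, that recurrent activity cannot contain both overshoots and active sources.

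### 3.1 Minimal sets and overshoots

A *minimal set* is a nonempty compact invariant set with no proper subset of the same kind. The $\omega$-limit set of every bounded trajectory contains one. Fix a minimal set $\Lambda$ of (2). It is the $\omega$-limit set of each of its points, which gives two facts:

* A continuous function which is monotone along a forward orbit in $\Lambda$ is constant on $\Lambda$.
* A closed condition which holds along a forward orbit in $\Lambda$ holds on all of $\Lambda$.

Set

$$M=\max_{s\in S}r_s,\qquad \beta=\sum_{b\in B}r_b,\qquad E=1-\beta-\sum_{j\in Q}r_j=H+\sum_{s\in S}r_s .$$

Because (O1) fails, vertices of $B$ receive edges only from sources. Therefore

$$F_s\le H\ \ (s\in S),\qquad F_b\le E\ \ (b\in B),\qquad \dot M\le H\ \text{ when } M>0. \tag{4}$$

Let $\kappa=\min_{i\neq j}|P_{ij}|>0$. We say that $j\in Q$ *leads* on a set of states if $F_j\ge H+\kappa M$ there. A target leads everywhere.

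**Lemma 3.1.** *Suppose $j\in Q$ leads along a trajectory segment.*

*(a) For each source $s$, the function $[v_s-v_j]_+$ is nonincreasing, and is strictly decreasing while positive.*

*(b) If these functions all vanish, then $\frac{d}{dt}(r_j-M)\ge\kappa M$, except at times when $M=0$, $r_j>0$ and $H\le F_j<0$.*

*If $j$ leads on $\Lambda$, the hypothesis of (b) holds on $\Lambda$.*

*Proof.* By (3) and (4),
$$\dot v_j-\dot v_s\ge[-v_j]_+-[-v_s]_++\kappa M .$$
Suppose $v_j<v_s$. If $v_s>0$ then $M>0$, and if $v_s\le0$ then $[-v_j]_+>[-v_s]_+$. In both cases the right side is positive, proving (a).

Under the hypothesis of (b), $r_j\ge M$. If $M>0$, then $\dot r_j-\dot M\ge F_j-H\ge\kappa M$. If $M=0$, the derivative is $\dot r_j$, which is negative only if $r_j>0$ and $F_j<0$.

Finally, if $j$ leads on $\Lambda$, the functions in (a) are constant on $\Lambda$, and hence zero. ∎

Call a state an *overshoot* if $M=0$, $r_u>0$ and $F_u<0$. At an overshoot, $E=H<0$.

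**Corollary 3.2.** *Either $M=0$ on $\Lambda$, or $\Lambda$ contains an overshoot.*

*Proof.* If there is no overshoot, then $\frac d{dt}(r_u-M)\ge\kappa M$ on $\Lambda$. Thus $r_u-M$ is constant, and $M=0$. ∎

### 3.2 The sources die

Our first Lyapunov function is the minimum of two quantities, neither of which need be monotone on its own.

**Lemma 3.3.** *If every vertex of $Q$ leads on $\Lambda$, then $M=0$ on $\Lambda$.*

*Proof.* Let
$$\ell=\sum_{j\in Q}(r_j-M),\qquad \Phi=\min\{1-\beta,\ \ell\},$$
and note that $E=(1-\beta)-\ell-|Q|M$. If $1-\beta\le\ell$, then $E\le0$, so $\dot\beta\le0$ by (4). If $\ell\le1-\beta$, then either $M>0$ or $H=E\ge0$, so $\dot\ell\ge0$ by Lemma 3.1. Thus $\Phi$ is nondecreasing, and hence constant on $\Lambda$.

By Corollary 3.2 we may assume that $\Lambda$ contains an overshoot. For times near this overshoot we have $1-\beta<\ell$ and $E<0$. So $\beta$ is constant, although $F_b<0$ for every $b\in B$. This forces $\beta=0$ there, and so $\Phi=1$ on $\Lambda$.

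It follows that $\ell\ge1$, $E\le0$ and $H\le-M$ on $\Lambda$. By (4), $\dot M\le-M$, so $M=0$ on $\Lambda$. ∎

**Lemma 3.4.** *If $B=\varnothing$, then $M=0$ on $\Lambda$.*

*Proof.* By (4), $\dot M\le[E]_+$. The weights within $Q$ exceed $-1$, so there is a constant $C$ with $F_j\ge E-CM$ for $j\in Q$. Hence $\dot E\le2CM$ whenever $E>0$. Thus $\Psi=M+[E]_+$ satisfies $\dot\Psi\le(1+2C)\Psi$.

At an overshoot $\Psi=0$. By Gronwall's inequality it then vanishes on the forward orbit, and so on $\Lambda$. Corollary 3.2 finishes the proof. ∎

In the last case $w$ is not a target, but we show that it behaves like one after an overshoot.

**Lemma 3.5.** *Suppose $G$ is in DAG2, $B=\{b\}$, $b\not\to w$, and every source has an edge to $w$. Then $M=0$ on $\Lambda$.*

*Proof.* By Corollary 3.2, we may take a trajectory in $\Lambda$ which is at an overshoot at time $0$.

*Step 1: $v_w(0)\ge0$ and $F_w(0)\ge0$.* This step adapts the idea of the mixed-sign theorem [4, Theorem 9.1]. By (4), $F_i(0)<0$ for all $i\ne w$. Let $\mu=\min\{v_w,F_w\}$, and suppose $\mu(0)<0$. Let $(t_1,0]$ be the maximal interval on which $\mu<0$ and $F_i<0$ for all $i\ne w$.

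On this interval every $r_i$ is nonincreasing, so every $F_i$ is nondecreasing. In particular $r_u>0$ and $\dot r_u\le F_u(0)<0$. Since $\Lambda$ is bounded, $t_1$ is finite. For $i\neq w$ we have $F_i(t_1)\le F_i(0)<0$, so maximality gives $\mu(t_1)=0$. But then $F_w\ge0$ on $[t_1,0]$, and (3) gives $v_w\ge0$ there as well. This contradicts $\mu(0)<0$.

*Step 2: $w$ leads at all later times.* Put $\gamma=P_{wu}\in(0,1)$, $\alpha=-P_{wb}>0$ and $q=\gamma r_u-\alpha r_b$. Every source has an edge to $w$, so

$$H+q+\kappa M\le F_w\le E+q. \tag{5}$$

It suffices to keep $q$ positive. Let $\Psi=\min\{f_1,f_2\}$, where

$$\begin{aligned}
f_1&=(\gamma+\alpha)(r_u-M)+\alpha(r_w-M)-\alpha&&=q-\alpha E-(\gamma+2\alpha)M,\\
f_2&=\gamma(1-r_b-r_w)-\alpha r_b&&=q+\gamma E .
\end{aligned}$$

If $\Psi>0$ then $q>0$: use $f_1$ when $E\ge0$ and $f_2$ when $E\le 0$. At time $0$, Step 1 and (5) give $q\ge-E>0$, so $\Psi(0)>0$. Also $v_w(0)\ge0\ge v_s(0)$ for every source $s$.

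Consequently, for as long as $\Psi>0$, Lemma 3.1(b) applies to both $u$ and $w$. During this time there are two cases.

* If $f_1\le f_2$, then either $M>0$ or $H=E\ge0$. Both $r_u-M$ and $r_w-M$ have nonnegative derivative, so $\dot f_1\ge0$.
* If $f_2\le f_1$, then $E\le0$. So $\dot r_b\le0$ by (4), and $\dot r_w\le[E+q]_+\le f_2$ by (5). Hence $\dot f_2\ge-\gamma f_2$.

Thus $\dot\Psi\ge-\Psi$, and $\Psi$ stays positive for all $t\ge0$. It follows that $w$ leads on $\Lambda$, and Lemma 3.3 applies. ∎

*Proof of Theorem 1(1).* The subnetwork on $Q$ has a fixed point with positive coordinates summing to at least $1$. Extend it by zeros to a vector $r^*$, and let $v^*=Wr^*+\mathbf1$. No edge leaves $Q$, so $v_i^*<0$ for $i\in D$, and $v^*$ is a fixed point of (2). The eigenvalues at $v^*$ are $-1$ and, in DAG2, $-1\pm\sqrt{W_{uw}W_{wu}}$. So $v^*$ is asymptotically stable.

Let $\Lambda$ be any minimal set. Since (O2) fails, either every vertex of $Q$ is a target, or $B=\varnothing$, or the hypotheses of Lemma 3.5 hold. In each case $M=0$ on $\Lambda$.

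Deleting the source coordinates therefore maps $\Lambda$ onto a minimal set of the subnetwork on $B\cup Q$. There every vertex of $B$ is a source, so Lemma 3.4 shows that $r_b=0$ on $\Lambda$ for all $b\in B$. The remaining system on $Q$ is a contraction in the maximum norm, since $\|W_Q\|_\infty<1$. Hence $r=r^*$ on $\Lambda$, and (2) gives $\Lambda=\{v^*\}$.

Every bounded trajectory of (2) thus has $v^*$ in its $\omega$-limit set, and converges to $v^*$ by asymptotic stability. So every trajectory of (1) converges to $r^*$. ∎

## 4 Constructing limit cycles

Our cycles are built with weights in the closure $\overline{\mathcal W}(G)$. There the value $-1$ is compatible with both an edge and a non-edge, so most of the graph can be ignored. We then perturb into $\mathcal W(G)$.

Both constructions are relaxation oscillations. One neuron switches on and drives $H$ negative, then inhibits a second neuron so strongly that $H$ becomes positive. This wakes a silent population, which shuts off the first neuron and restores the second. We analyze the fast transitions by the usual rescalings of singular perturbation theory.

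### 4.1 Three tools

In this section we allow a drive vector $\vartheta$ in place of $\mathbf 1$ in (2).

A trajectory is *transverse* if $\dot v_i\ne0$ whenever $v_i=0$. Near a compact transverse segment, the flow is $C^1$ in the initial point and in $W$. Its linearization in the initial point is $\dot\xi=(-I+W\Sigma(t))\xi$, where $\Sigma=\operatorname{diag}(\mathbf 1_{v_i>0})$. Indeed, for nearby solutions $v',v''$ we have $[v']_+-[v'']_+=\Sigma'(t)(v'-v'')$, where $\Sigma'$ is bounded and equals $\Sigma$ outside a set of times whose length tends to zero. This holds even when several coordinates vanish together.

Call a periodic orbit a *regular cycle* if it is transverse and the derivative of its return map has spectral radius less than $1$.

**Lemma 4.1.** *Suppose (2), with drive $\mathbf 1$, has a regular cycle for some $W\in\overline{\mathcal W}(G)$. Then (1) has an asymptotically stable limit cycle for a nonempty open subset of $\mathcal W(G)$.*

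*Proof.* By the implicit function theorem applied to the return map, a regular cycle exists for all nearby matrices. The nearby invertible matrices in $\mathcal W(G)$ form a nonempty open set. For these, $x\mapsto Wx+\mathbf1$ conjugates (1) to (2). The cycle lies in $\mathbb R^n_{\ge0}$, since $x(t)=\int_{-\infty}^te^{\tau-t}r(\tau)\,d\tau$. ∎

The next lemma lets neurons with equal input act as one population.

**Lemma 4.2.** *Let $X\subseteq[n]$. Suppose $W_{ij}=-1$ for distinct $i,j\in X$, and that $\vartheta_i$ and the weights $W_{ij}$ with $j\notin X$ are independent of $i\in X$. Then the subspace $V_X$ on which all $v_i$, $i\in X$, share a value $p$ is invariant. The dynamics on $V_X$ depend on the weights out of $X$ only through the sums $\sum_{j\in X}W_{ij}$. A cycle which is regular within $V_X$, and on which $p$ is sometimes negative, is regular in the full network.*

*Proof.* For $i,j\in X$ we have $\dot v_i-\dot v_j=[-v_i]_+-[-v_j]_+$. This gives invariance, and the statement about sums is immediate. Over one period, the linearized flow acts on $\mathbb R^n/V_X$ as multiplication by $e^{-T_-}<1$, where $T_-$ is the time spent in $\{p<0\}$. ∎

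The last lemma describes how the population $p$ shuts off a neuron with input $z$.

**Lemma 4.3.** *Consider a system in variables $p,z,d$, and possibly others, with*
$$\dot p=d-g-z-mp,\qquad \dot z=-\varepsilon^{-2}p+\psi .$$
*Here $g,m$ are constants, while $\psi$ and the derivatives of the remaining variables are affine functions independent of $\varepsilon$. Start near a point with $p=0$ and $0<z<d-g$. For small $\varepsilon>0$, $p$ stays positive until $z$ reaches $0$, which it does transversely. At that moment $p/\varepsilon$ and the remaining variables are smooth functions of the initial point and $\varepsilon$, up to $\varepsilon=0$. At $\varepsilon=0$, the value of $p/\varepsilon$ is positive and the remaining variables are unchanged.*

*Proof.* Substitute $t=\varepsilon\sigma$ and $p=\varepsilon\xi$. The new system is smooth in $\varepsilon$. At $\varepsilon=0$ it reads $\xi'=d-g-z$, $z'=-\xi$, with the remaining variables constant. With $h=d-g-z(0)>0$, the solution is $\xi=h\sinh\sigma$, $z=d-g-h\cosh\sigma$. So $z$ has a simple first zero, at which $\xi>0$. Apply the implicit function theorem. ∎

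### 4.2 A one-way edge from a non-source to a non-target

*Proof of Theorem 2.* Let $a\to k$ be the given edge, and choose $s\to a$ and $c\neq k$ with $c\not\to k$. Both $s$ and $c$ lie in $X=[n]\setminus\{a,k\}$, and they may coincide. Let $m=|X|$. Set all off-diagonal weights equal to $-1$, except

$$W_{as}=-\tfrac12,\qquad W_{ak}=-7,\qquad W_{ka}=0,\qquad W_{kc}=m-1-\varepsilon^{-2}.$$

For small $\varepsilon>0$ this matrix lies in $\overline{\mathcal W}(G)$. On $V_X$, use the coordinates $p$, $d=1-v_a$ and $z=v_k$. While $d<1$, the equations are

$$\begin{aligned}
\dot p&=-p+d-(m-1)[p]_+-[z]_+,\\
\dot d&=-d+(m-\tfrac12)[p]_++7[z]_+,\\
\dot z&=-z+1-\varepsilon^{-2}[p]_+ .
\end{aligned}$$

We follow a trajectory through four phases, restarting time in each.

**Kick ($p\le0\le z$).** Start from $(0,d_0,z_0)$, with $0\le d_0\le z_0$ small. The system is triangular, and its solution is

$$e^tz=z_0+e^t-1,\qquad e^td=d_0+7(z_0t+e^t-1-t),$$
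$$\frac{e^tp}{t^2}=\frac{d_0-z_0}{t}+\frac{7z_0-1}{2}+6\sum_{j\ge3}\frac{t^{j-2}}{j!}.$$

The last expression is negative for small $t$, has positive derivative, and is unbounded above. So $p$ has a unique positive zero, which is simple.

For $d_0=z_0=0$, this zero occurs before $t=1/2$. Let $\zeta^*=(d^*,z^*)$ be the value of $(d,z)$ at that time. Since $d=7\int_0^t\tau e^{-\tau}d\tau\le 7t^2/2$, and $\dot p=d^*-z^*$ at the zero, we have

$$0<z^*<d^*<7/8 .$$

The exit point is given by a smooth function of $(d_0,z_0)$ near $(0,0)$, independent of $\varepsilon$.

Let $U\subset\{0<z<d<7/8\}$ be a small closed disc around $\zeta^*$ in the plane $p=0$. We now start from $\zeta\in U$. All estimates are uniform on $U$ as $\varepsilon\to0$.

**Cutoff ($p,z\ge0$).** By Lemma 4.3 with $g=0$, we reach $z=0$ with $p$ positive and of order $\varepsilon$, and with $d$ changed by $O(\varepsilon)$.

**Recovery ($z\le0\le p$).** Here
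$$\dot p=d-mp,\qquad \dot d=-d+(m-\tfrac12)p .$$
Both $p$ and $d$ stay positive, and $p+d$ decreases, so $d<1$. We have
$$p=A_1e^{-\lambda_1t}+A_2e^{-\lambda_2t},$$
where $0<\lambda_1<1<\lambda_2$ are the roots of $\lambda^2-(m+1)\lambda+\frac12$. The coefficients and their $\zeta$-derivatives are bounded. Moreover $A_1=d(0)/(\lambda_2-\lambda_1)+O(\varepsilon)$ is positive and bounded away from zero.

The function $p$ starts above $\varepsilon^2$, rises, and then decreases to zero. So it crosses the level $\varepsilon^2$ exactly once. Hence

$$z(t)=\int_0^te^{\tau-t}\big(1-\varepsilon^{-2}p(\tau)\big)\,d\tau
=1-e^{-t}-\varepsilon^{-2}\sum_{i=1}^2A_i\frac{e^{-\lambda_it}-e^{-t}}{1-\lambda_i}$$

is negative up to a unique positive zero $T$, and $T\to\infty$. The equation $z(T)=0$ gives $\varepsilon^{-2}A_1e^{-\lambda_1T}\to1-\lambda_1$. Therefore, at time $T$,

$$\varepsilon^{-2}p\to1-\lambda_1,\qquad \varepsilon^{-2}d\to(m-\lambda_1)(1-\lambda_1),\qquad \dot z\to\lambda_1 .$$

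Since $e^{-\lambda_1T}=O(\varepsilon^2)$, the partial derivatives of $z$, $\varepsilon^{-2}p$ and $\varepsilon^{-2}d$ in $t$ and $\zeta$ are bounded at $t=T$. Thus $\partial_\zeta T=-\partial_\zeta z/\dot z$ is bounded. So the exit values of $\varepsilon^{-2}p$ and $\varepsilon^{-2}d$ have bounded derivatives in $\zeta$.

**Release ($p,z\ge0$).** Substitute $t=\varepsilon\sigma$, $p=\varepsilon^2\xi$, $d=\varepsilon^2\delta$ and $z=\varepsilon\eta$. The new system is smooth in $\varepsilon$, and at $\varepsilon=0$ it reads
$$\xi'=-\eta,\qquad \delta'=7\eta,\qquad \eta'=1-\xi .$$
From the limiting initial point we get $\xi=1-\lambda_1\cosh\sigma$ and $\eta=\lambda_1\sinh\sigma$. So $\xi$ reaches zero transversely, with $\eta>0$.

For small $\varepsilon$, we therefore arrive at a point $(0,d_0,z_0)$ with $d_0$ of order $\varepsilon^2$ and $z_0$ of order $\varepsilon$. In particular $0<d_0<z_0$, and a kick follows. The $\zeta$-derivatives of $d_0$ and $z_0$ are $O(\varepsilon)$.

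Composing the four phases, the return map converges in $C^1(U)$ to the constant map $\zeta^*$. For small $\varepsilon$ it is a contraction of $U$ into itself. Its fixed point gives a regular cycle in $V_X$, on which $v_a>0$ throughout and $p<0$ during the kick. Lemmas 4.2 and 4.1 complete the proof. ∎

### 4.3 The second obstruction

For (O2), the kick is supplied by the edge $u\to w$. The input of $u$ is now an extra variable, which falls during the kick and rises during recovery. We balance these two effects.

**Proposition 4.4.** *If $G$ satisfies (O2) but not (O1), then (2), with drive $\mathbf 1$, has a regular cycle for some $W\in\overline{\mathcal W}(G)$.*

*Proof.* Take $a,c$ as in (O2), and a vertex $s\in D$ with $s\to a$. Let $X=\{s,c\}$ and $m=|X|\in\{1,2\}$. We first build a network on $X\cup\{a,u,w\}$ with drive $1-g$ on $X$ and drive $1$ elsewhere. All off-diagonal weights are $-1$, except that

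$$W_{aw}=-1-L,\qquad W_{wu}=0,\qquad \sum_{j\in X}W_{aj}=\tfrac12-m,\qquad \sum_{j\in X}W_{wj}=-\varepsilon^{-2}.$$

The individual terms of the sums are chosen in Step 3. In this proof, let $0<\lambda_1<\lambda_2$ be the roots of $\lambda^2-(m+2)\lambda+\frac12$, and put

$$g=\frac{9\lambda_1}{32L^3\log L}.$$

We will choose $L$ large, and then $\varepsilon$ small.

On $V_X$, use the coordinates $p$, $y=v_u$, $d=1-v_a-v_u$ and $z=v_w$. While $v_a,v_u>0$,

$$\begin{aligned}
\dot p&=-p+d-g-(m-1)[p]_+-[z]_+, &\qquad \dot y&=d-m[p]_+-[z]_+,\\
\dot d&=-2d+(2m-\tfrac12)[p]_++(L+2)[z]_+, & \dot z&=-z+y+d-\varepsilon^{-2}[p]_+ .
\end{aligned}$$

Write $R(y_0)$ for the state $(p,y,d,z)=(-g,y_0,0,0)$.

*Step 1: a one-dimensional map.* For $y_0\in I=[\frac14,\frac34]$, we define $f(y_0)$ by following three affine systems in turn. Step 2 identifies $f$ with the limit of the return map.

**Kick.** Start at $R(y_0)$, with the equations for $p\le0\le z$. Substitute $t=\sigma/L$ and

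$$z=\frac{y_0Z}{L},\qquad d=\frac{y_0\Delta}{L},\qquad p+g=\frac{y_0\Xi}{L^2},\qquad y=y_0+p+g+\frac{y_0Y}{L^3}.$$

All four new variables start at zero, and satisfy

$$Z'=1+\frac{\Delta-Z}{L}+\frac{\Xi}{L^2}+\frac{Y}{L^3},\qquad \Delta'=Z+\frac{2(Z-\Delta)}{L},\qquad \Xi'=\Delta-Z-\frac{\Xi}{L},\qquad Y'=\Xi .$$

As $L\to\infty$, the solution converges with all derivatives on bounded intervals to

$$Z=\sigma,\qquad \Delta=\frac{\sigma^2}2,\qquad \Xi=\frac{\sigma^3}6-\frac{\sigma^2}2,\qquad Y=\frac{\sigma^4}{24}-\frac{\sigma^3}6 .$$

The condition $p=0$ is $\Xi=L^2g/y_0$, and this positive level tends to zero in $C^1(I)$. Since $\Xi(0)=\Xi'(0)=0$ for every $L$, the first zero of $p$ is simple and occurs at $\sigma=3+o(1)$. Until then $z>0$ for $t>0$. Because $L^3g\to0$, the exit values $y_1,d_1$ satisfy

$$L^3(y_1-y_0)\to-\tfrac98y_0,\qquad Ld_1\to\tfrac92y_0\qquad\text{in } C^1(I). \tag{6}$$

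**Recovery.** Start at $(p,y,d)=(0,y_1,d_1)$, with the equations for $z\le0\le p$. They give

$$\dot y=\dot p+g,\qquad \ddot p+(m+2)\dot p+\tfrac12p=-2g .$$

With $\rho=d_1/g>1$, the solution is

$$p/g=-4+Ae^{-\lambda_1t}+(4-A)e^{-\lambda_2t},\qquad A=\frac{\rho-1+4\lambda_2}{\lambda_2-\lambda_1}.$$

This rises and then decreases to $-4$, so it has a unique positive zero $T=T(\rho)$, which is simple. The exit values are
$$y_2=y_1+gT,\qquad d_2=g+\dot p(T)<g .$$

As $\rho\to\infty$, we have $T\to\infty$ and $Ae^{-\lambda_1T}\to4$. Hence $T=\lambda_1^{-1}\log\rho+O(1)$ and $\dot p(T)/g\to-4\lambda_1$. At $t=T$, the derivatives $\partial_t$ and $\rho\,\partial_\rho$ of both $p/g$ and $\dot p/g$ are bounded. So $\rho T'(\rho)$ is bounded. The function $\phi(\rho)=T+d_2/(2g)$, which depends only on $\rho$, therefore satisfies

$$\phi(\rho)=\lambda_1^{-1}\log\rho+O(1),\qquad \rho\,\phi'(\rho)=O(1). \tag{7}$$

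**Waiting.** Start at $(0,y_2,d_2)$, with the equations for $p,z\le0$. With $y_\infty=y_2+d_2/2$, the solution is

$$d=d_2e^{-2t},\qquad y=y_\infty-\tfrac12d_2e^{-2t},\qquad p=-g+(g+d_2)e^{-t}-d_2e^{-2t}. \tag{8}$$

Since $d<g$, we have $p<0$ for $t>0$. Define
$$f(y_0)=y_\infty=y_1+g\,\phi(d_1/g).$$

By (6), $\log\rho=(2+o(1))\log L$. So (7) and the choice of $g$ give $L^3g\phi\to9/16$. The $y_0$-derivative of this term is $L^3g\,\rho\phi'(\rho)\,d_1'/d_1=O(1/\log L)$. Consequently

$$L^3\big(f(y_0)-y_0\big)\to\tfrac98\big(\tfrac12-y_0\big)\qquad\text{in } C^1(I).$$

For large $L$, the map $f$ thus has a fixed point $y^*=\frac12+o(1)$ with $0<f'(y^*)<1$. Along the corresponding three segments, $y=\frac12+o(1)$ and $d=o(1)$. Fix $L$ so large that, in addition, $v_u$ and $v_a$ lie in $(\frac13,\frac23)$ along them.

*Step 2: the true return map.* Start in the hyperplane $z=0$, near $R(y^*)$. There $\dot z>0$ and $p<0$, so a kick occurs. Its exit point is smooth in the initial point and independent of $\varepsilon$. At the exit, $z>0$ and $\dot p=d-g-z>0$. Lemma 4.3 then brings $z$ back to zero, and leaves $(p,y,d)$ unchanged in the limit $\varepsilon\to0$.

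During recovery, the equations for $(p,y,d)$ involve neither $z$ nor $\varepsilon$, and

$$e^tz=\int_0^te^\tau\big(y+d-\varepsilon^{-2}p\big)\,d\tau .$$

On a fixed initial interval, $p$ increases from a positive value of order $\varepsilon$, with derivative bounded away from zero. There the integrand is negative, and the integral reaches order $-\varepsilon^{-2}$. The positive contributions afterwards are bounded. So $z$ does remain negative until $p$ returns to zero. At that time $\varepsilon^2z$ is smooth in the initial point and $\varepsilon$, and negative at $\varepsilon=0$.

During the waiting phase, $z$ increases while it is nonpositive, and
$$z=y_\infty-\tfrac12d_2e^{-2t}-\varepsilon^{-2}Ce^{-t},$$
where $C$ is smooth and positive up to $\varepsilon=0$. Putting $e^{-t}=\varepsilon^2\nu$, the equation $z=0$ becomes
$$y_\infty-\tfrac12d_2\varepsilon^4\nu^2-C\nu=0 .$$
This determines $\nu$ smoothly near $y_\infty/C$.

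By (8), the return map $\Pi_\varepsilon$ therefore extends smoothly to $\varepsilon=0$. The map $\Pi_0$ takes values in the line of states $R(y)$, and $\Pi_0(R(y))=R(f(y))$. Its derivative at the fixed point $R(y^*)$ has eigenvalues $f'(y^*),0,0$. By the implicit function theorem, there is a regular cycle in $V_X$ for all small $\varepsilon>0$, and $v_u>1/4$ along it. By Lemma 4.2, it is regular in the network on $X\cup\{a,u,w\}$.

*Step 3: matching the graph.* Replace $v_i$ by $v_i/\vartheta_i$. This makes the drive equal to $\mathbf 1$ and replaces $W_{ij}$ by $W_{ij}\vartheta_j/\vartheta_i$. We check that the new weights are compatible with $G$.

* The weights from $a,u,w$ into $X$ are $-1/(1-g)<-1$. These are non-edges, since $Q$ sends no edges to $D$, and an edge from $a$ into $D$ would give (O1).
* The weights from $X$ to the target $u$ are $-(1-g)$.
* The weights from $X$ to $a$ sum to $(1-g)(\frac12-m)$, and those from $X$ to $w$ sum to $-(1-g)\varepsilon^{-2}$. If $s\ne c$, choose $W_{ac}=W_{ws}=-1$. In either case $W_{as}=-\frac12+O(g)$ and $W_{wc}<-1$, as required by $s\to a$ and $c\not\to w$.
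* The values $W_{aw}=-1-L$ and $W_{wu}=0$ agree with $w\not\to a$ and $u\to w$. All other off-diagonal weights are $-1$.

Finally, add each remaining vertex $i\in D$, with $W_{iu}=-5$ and all other new off-diagonal weights equal to $-1$. Since $v_u>1/4$, the periodic solution for $v_i$ is strictly negative. It does not affect the other neurons, and it contributes the multiplier $e^{-T_0}$, where $T_0$ is the period. We obtain a regular cycle with $W\in\overline{\mathcal W}(G)$. ∎

*Proof of Theorem 1(2).* Suppose $s\to a\to k$ is a path in $D$. Then $a\to k$ is one-way, $a$ is not a source, and $k$ is not a target because $u\not\to k$. So Theorem 2 applies. If there is no such path, apply Proposition 4.4 and Lemma 4.1. ∎

## 5 Classification of graphs with no 3-clique

Theorem 2 restricts the one-way edges of a dynamically robust graph. Uniqueness of the fixed point restricts the bidirectional ones.

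*Proof of Theorem 3.* On the singleton and the 2-clique, (1) is a contraction. Together with Theorem 1, this shows that the listed graphs are dynamically robust.

Conversely, let $G$ be dynamically robust with no 3-clique. Every $W\in\mathcal W(G)$ then has exactly one fixed point. Call a set of vertices an *anchor* if it is a single sink or a 2-clique.

*There is at most one anchor.* A sink supports a fixed point for every $W\in\mathcal W(G)$. For a 2-clique $\{i,j\}$ with $P_{ij}=P_{ji}=\alpha\in(0,1)$, consider the point with $x_i=x_j=1/(2-\alpha)$ and all other coordinates zero. The input to an outside vertex $l$ is
$$\frac{P_{li}+P_{lj}-\alpha}{2-\alpha}.$$
If these inputs are all negative, the point is fixed, and it persists under small changes of $W$.

Given two disjoint anchors, take $\alpha=1/2$ on each of them which is a 2-clique, and set all other entries of $P$ to zero. Given overlapping 2-cliques $\{i,j\}$ and $\{j,l\}$, we may assume $i\not\to l$, since there is no 3-clique. Take $\alpha=1/3$ on $\{i,j\}$, $\alpha=1/2$ on $\{j,l\}$, $P_{li}=-1$, and all other entries zero. In either case, a small perturbation into $\mathcal W(G)$ has two fixed points, which is a contradiction.

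*The rest of the graph is feedforward.* By Theorem 2, every one-way edge starts at a source or ends at a target. Any edge leaving a target is bidirectional, so every target lies in an anchor. Any non-source outside the anchors has an outgoing one-way edge, which must end at a target.

If there were no anchor, every vertex would therefore be a source. But then every vertex would be a sink. So there is exactly one anchor $Q$, and it contains all targets.

If $Q=[n]$, we are done. Otherwise let $D=[n]\setminus Q$. Every edge ending in $D$ is one-way and ends at a non-target, so it starts at a source. Thus $G|_D$ is acyclic, and no edge goes from $Q$ to $D$.

*The anchor contains a target.* This was shown above if $D$ contains a non-source. So assume every vertex of $D$ is a source. None is a sink, so each sends an edge to $Q$. If $|Q|=1$, its vertex is a target.

Suppose $Q=\{u,w\}$ and neither vertex is a target. Then there are distinct $s,s'\in D$ with $s\not\to u$ and $s'\not\to w$. Choose $W\in\mathcal W(G)$ with $W_{ss'}=W_{s's}=-2$ and with weight $-4$ on every other non-edge. Each vertex outside $\{s,s'\}$ misses an edge from $s$ or $s'$. So $x_s=x_{s'}=1/3$, with all other coordinates zero, is a fixed point. There is also a fixed point supported on $Q$, since no edge leaves $Q$. This is a contradiction.

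Hence $G$ is in DAG1 or DAG2, and it is unobstructed by Theorem 1.

For the last assertion, suppose $G$ has at least two vertices, no bidirectional edges, and a target $u$. Then $G$ has a path with three edges exactly when $G-u$ has a path with two edges. If there is no such path, $G-u$ is acyclic and $G$ is an unobstructed member of DAG1. ∎

**Example 5.1.** There are thirteen robust motifs on four vertices [2]. Exactly four are obstructed. Two are in DAG1, with $G|_D$ a directed path or a transitive tournament. The other two are in DAG2, with $G|_D$ a single edge $s\to a$ and $s\not\to w$. The remaining nine are dynamically robust.

## 6 Conclusion and open questions

A graph can determine the fixed points of a competitive TLN without determining its attractors. On DAG1, the deciding feature is depth: two layers beneath the target always converge, and three can oscillate. The second case is typical. At least $2^{\binom N2}$ labeled graphs on $N$ vertices are acyclic, and at most $2^{N+N^2/4}$ of these avoid a path with two edges.

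The proof of Theorem 3 used the absence of 3-cliques to produce a second fixed point.

**Question 6.1.** Which graphs containing a 3-clique are dynamically robust?

One can also allow several fixed points. Theorem 2 remains a necessary condition for convergence in that setting.

**Question 6.2.** For which graphs does every trajectory of every competitive TLN converge to some fixed point?

Our cycles use weights near the boundary of $\mathcal W(G)$, including very strong inhibition, and we have not estimated the size of the open sets involved.

**Question 6.3.** What is the smallest bound on $|W_{ij}|$ under which the transitive tournament on four neurons can oscillate? Can a member of DAG1 support a chaotic attractor?
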